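# A convergence rate identity for subspace corrections with dependent random schedules for singular systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive subspace corrections for symmetric positive semidefinite problems when the subspaces, the solvers and the number of corrections are random, with arbitrary dependence between the steps. For bounded linear solvers that do not increase the mean square energy error, we express the mean square convergence rate exactly in terms of adapted decompositions. The identity contains both the identity of Lee, Wu, Xu and Zikatanov and the additive Schwarz lemma. For exact solvers, it gives the best possible bound on the rate when each correction is carried out with conditional probability at least $p$. For exact solvers ordered by a simple random walk on a large interaction graph of bounded degree, we determine the exponential rate up to constants. The results are applied to the pure Neumann problem.

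## 1. Introduction

Semidefinite problems arise whenever an energy is insensitive to some nonzero states. The Neumann problem, the traction problem of elasticity and graph Laplacians are familiar examples. Such systems are often solved by successive subspace corrections, a class that includes Gauss–Seidel, multigrid and multiplicative Schwarz methods. In a distributed computation the sequence of corrections need not be fixed. Corrections may be lost, or each processor may pass control to a random neighbor. Our aim is an exact description of the convergence rate in such situations.

For a fixed finite sequence of corrections, Xu and Zikatanov [16] expressed the energy norm of the error operator as a sup-inf over decompositions. Lee, Wu, Xu and Zikatanov [9, Theorem 4.1] proved the corresponding identity for semidefinite problems; see [2, 13, 15] for other derivations. Recently Park [12] extended it to quadratic energies with a nonsmooth convex term, allowing operators with nonclosed range. These identities all concern a deterministic order.

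For random orders, the closest work is that of Hu, Xu and Zikatanov [8]. They proved identities for the expected error reduction under uniformly random orderings and studied the rejection of faulty corrections. Independent sampling and faults are also treated by Griebel and Oswald [6, 7], and random permutations by Oswald and Zhou [11]. Sun, Sun, Xu and Yin [14] analyzed Markov orderings, with bounds that deteriorate with the mixing time. Even [4] used hitting times for stochastic gradient methods with Markov sampling. To our knowledge, no identity of Xu–Zikatanov type is available for general dependent schedules.

The present paper adds three things to this theory.

First, Theorem 4.1 extends the identity of [9] to every adapted random schedule of bounded linear solvers, finite or infinite, whose steps are nonexpansive in mean square. The coercivity, spanning and local convergence assumptions of [9] are not needed, and single realizations of a step may increase the error.

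Second, suppose that a method with exact solvers has rate at most $\sigma<1$. Let each correction be carried out with conditional probability at least $p$, the losses having no influence on the intended schedule. Theorem 4.2 shows that the mean square error is then multiplied by at most
$$1-\frac{p(1-\sigma^2)}{(1+(1-p)\sigma)^2}.$$
This bound is best possible for every $\sigma$ and $p$. It does not involve the number of subspaces or their overlap.

Third, let exact solvers be ordered by a simple random walk on a connected interaction graph with $J$ vertices and bounded degree. For large $J$, Theorem 5.2 shows that the time scale of the exponential decay is of order $JC_0+t_*$, for every such system. Here $C_0$ is the stable decomposition constant and $t_*$ is the largest expected hitting time. Thus the dependence between the steps costs an additive term, and no factor of the mixing time.

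The identity is proved by a duality argument. Its ingredients are the classical telescoping of the energy, a form of Douglas's lemma [3], and a backward equation of the kind used for adjoint states in stochastic control [1]. The new point is the class of decompositions for which equality holds.

We write $x\lesssim y$ if $x\le Cy$ with $C$ independent of the mesh size, and $x\eqsim y$ if also $y\lesssim x$. We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

Section 2 describes the method, and Section 3 introduces adapted decompositions. Section 4 contains the identity and the estimate for lost corrections. Random walks and the Neumann problem are treated in Section 5, and Section 6 contains some remarks. The appendices give the extremal example and the proof of Theorem 5.2.

## 2. Semidefinite problems and subspace corrections with a random schedule

Let $a(\cdot,\cdot)\ne0$ be a symmetric positive semidefinite form on a real vector space $V$, with null space $\mathcal N$. Let $H$ be the completion of $V/\mathcal N$ in the energy norm. **Throughout, $(\cdot,\cdot)$ and $|\cdot|$ denote the energy inner product and norm on $H$**, and adjoints refer to this inner product. Given $f\in H^*$, we seek $u\in H$ with
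$$(u,v)=f(v),\qquad \forall v\in H.$$
If $V$ is a Hilbert space and $a$ is bounded and coercive modulo $\mathcal N$, then $H=V/\mathcal N$.

Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be a filtration of a probability space, with $\mathcal F_0$ trivial. We write $\mathbb E_k$ for conditional expectation given $\mathcal F_k$. Let $L_k$ be the space of square integrable $\mathcal F_k$-measurable random vectors in $H$, with
$$\langle y,z\rangle=\mathbb E(y,z),\qquad \|y\|^2=\mathbb E|y|^2 .$$

A *schedule* is a sequence of random closed subspaces $V_k\subset H$, with orthogonal projections $P_k$, together with random linear solvers $T_k=P_kT_kP_k$. We require that each $|T_k|$ be essentially bounded, and that $P_kx$, $T_kx$ and $T_k^*x$ be strongly $\mathcal F_k$-measurable for all $x\in H$. These operators then act boundedly on $L_k$. A schedule that stops, possibly at a random time, is continued by $V_k=\{0\}$. The solvers are *exact* if $T_k=P_k$.

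**Algorithm 2.1.** Given $u^0\in H$, set $u^k=u^{k-1}+T_k(u-u^{k-1})$ for $k=1,2,\dots$.

Since $T_k=T_kP_k$, a step uses only the restriction of the residual to $V_k$. Put
$$E_{n,k}=(I-T_n)\cdots(I-T_{k+1}),\qquad E_{k,k}=I,\qquad E_n=E_{n,0}.$$
Then $u-u^n=E_n(u-u^0)$. The symmetrized solver is $\bar T_k=T_k+T_k^*-T_k^*T_k$. Since $P_k-\bar T_k=(P_k-T_k)^*(P_k-T_k)$, we have
$$\bar T_k\le P_k. \tag{2.1}$$

### 2.1. Relationship with the deterministic case

For a fixed schedule of length $J$, the theorem of [9] reads $|E_J|^2=1-1/K$, where $K=\sup_{|v|=1}K(v)$ and
$$K(v)=\inf_{\sum v_k=v}\ \sum_{k=1}^J\big(\bar T_k^{-1}(v_k+T_k^*w_k),\,v_k+T_k^*w_k\big),\qquad w_k=\sum_{i>k}v_i. \tag{2.2}$$
Here $v_k\in V_k$, the inverse is taken on $V_k$, and the infimum over $\mathcal N$ in [9] has been absorbed into the quotient. That theorem assumes global and local coercivity, that the local spaces sum to $V$, and that
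$$\beta|y|^2\le|T_ky|^2\le\omega\,(T_ky,y),\qquad y\in V_k, \tag{2.3}$$
with $\beta>0$ and $0<\omega<2$.

Applying (2.2) to each realization of a random schedule may give no information. For instance, one correction on a randomly chosen proper subspace always has $K=\infty$, although it may contract in mean square.

### 2.2. The assumption on the subspace solvers

Our only assumption is the following.

**(A)** $\|(I-T_k)y\|\le\|y\|$ for all $y\in L_{k-1}$ and $k\ge1$.

Equivalently, $\langle\bar T_ky,y\rangle\ge0$ on $L_{k-1}$. It is implied by the pathwise condition

**(A⁺)** $|I-T_k|\le1$ almost surely for all $k\ge1$,

which in turn is implied by (2.3). Assumption (A) is strictly weaker than (A⁺). For example, it allows $T_k=\omega_kP_k$ with a bounded random $\omega_k$ that sometimes exceeds $2$, provided that $\omega_k$ is independent of $(\mathcal F_{k-1},P_k)$ and $\mathbb E\,\omega_k(2-\omega_k)\ge0$.

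### 2.3. Preliminary results and a substitute for $\bar T_k^{-1}$

For $z\in L_k$ define
$$q_k(z)=\sup_{y\in L_{k-1}}\{2\langle z,y\rangle-\langle\bar T_ky,y\rangle\},\qquad q_k^+(z)=\sup_{y\in L_k}\{2\langle z,y\rangle-\langle\bar T_ky,y\rangle\}.$$
Then $0\le q_k\le q_k^+\le\infty$. Suppose that $\bar T_k\ge cP_k$ for a constant $c>0$, as happens under (2.3). Completing the square gives
$$q_k^+(z)=\mathbb E(\bar T_k^{-1}z,z)\qquad\text{if } z\in V_k\text{ almost surely}. \tag{2.4}$$

**Lemma 2.1.** *Let $\Gamma:X\to Y$ be a bounded linear map between Hilbert spaces, and let $\ell$ be a linear functional on $X$ with $\kappa=\sup_y\{2\ell(y)-\|\Gamma y\|_Y^2\}<\infty$. Then $\ell(y)=\langle\xi,\Gamma y\rangle_Y$ for some $\xi\in Y$ with $\|\xi\|_Y^2\le\kappa$.*

*Proof.* Scaling $y$ gives $\ell(y)^2\le\kappa\|\Gamma y\|_Y^2$. Hence $\Gamma y\mapsto\ell(y)$ is well defined on the range of $\Gamma$, with norm at most $\sqrt\kappa$. Apply the Riesz theorem on the closure of this range. ∎

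**Lemma 2.2.** *Assume (A). For $y\in L_k$ and $n>k$,*
$$\|y\|^2-\|E_{n,k}y\|^2=\sum_{i=k+1}^n\langle\bar T_iE_{i-1,k}y,E_{i-1,k}y\rangle,$$
*and every term of the sum is nonnegative.*

*Proof.* Apply $\|x\|^2-\|(I-T_i)x\|^2=\langle\bar T_ix,x\rangle$ to $x=E_{i-1,k}y\in L_{i-1}$, and sum over $i$. ∎

We can therefore define the expected energy reduction $D$ and the *rate* $\sigma$ of the schedule by
$$D(y)=|y|^2-\lim_{n\to\infty}\mathbb E|E_ny|^2,\qquad \sigma^2=\sup_{y\in H,\ |y|=1}\ \lim_{n\to\infty}\mathbb E|E_ny|^2 .$$
For a schedule of length $J$, the limit is simply $\mathbb E|E_Jy|^2$.

## 3. Adapted decompositions

In (2.2), $w_k$ is the part of $v$ assigned to the later subspaces. For a random schedule these subspaces are unknown at step $k$, and we replace that part by its conditional expectation.

**Definition 3.1.** An *adapted decomposition* of $v\in H$ consists of $v_k,w_k\in L_k$, with $v_k\in V_k$ almost surely, such that
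$$w_0=v,\qquad w_{k-1}=\mathbb E_{k-1}(v_k+w_k)\quad(k\ge1),\qquad \|w_k\|\to0. \tag{3.1}$$

Iterating (3.1) gives
$$v=\sum_{k\ge1}\mathbb Ev_k,\qquad w_k=\sum_{i>k}\mathbb E_kv_i. \tag{3.2}$$
For a schedule of bounded length, (3.1) and (3.2) are equivalent. Thus the components may depend on the history, and they need to add up to $v$ only in expectation.

**Lemma 3.1.** *Assume (A). For every adapted decomposition of $v$ and every $y\in H$,*
$$(v,y)=\sum_{k\ge1}\langle v_k+T_k^*w_k,E_{k-1}y\rangle .$$

*Proof.* Since $E_{k-1}y\in L_{k-1}$, (3.1) gives
$$\langle w_{k-1},E_{k-1}y\rangle=\langle v_k+w_k,E_{k-1}y\rangle=\langle v_k+T_k^*w_k,E_{k-1}y\rangle+\langle w_k,E_ky\rangle .$$
Sum over $k\le n$ and use $|\langle w_n,E_ny\rangle|\le\|w_n\|\,|y|\to0$. ∎

**Lemma 3.2.** *For exact solvers, every adapted decomposition of $v$ satisfies*
$$|v|^2+\sum_k\|P_kw_k\|^2\le\sum_k\|v_k+P_kw_k\|^2 ,$$
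*with equality if the filtration is trivial.*

*Proof.* By Jensen's inequality and orthogonality,
$$\|w_{k-1}\|^2\le\|v_k+w_k\|^2=\|v_k+P_kw_k\|^2+\|w_k\|^2-\|P_kw_k\|^2 .$$
The first step is an equality for a trivial filtration. Now sum over $k$. ∎

## 4. The convergence rate identity

Our main result is the following.

**Theorem 4.1.** *Assume (A), and define*
$$K(v)=\inf\ \sum_{k\ge1}q_k(v_k+T_k^*w_k), \tag{4.1}$$
*where the infimum is over all adapted decompositions of $v$. The infimum is attained when it is finite, and*
$$K(v)=\sup_{y\in H}\{2(v,y)-D(y)\},\qquad\forall v\in H. \tag{4.2}$$
*Consequently,*
$$\sigma^2=1-\frac1K,\qquad K=\sup_{|v|=1}K(v)\in[1,\infty]. \tag{4.3}$$
*Under (A⁺), the same statements hold with $q_k^+$ in place of $q_k$.*

*Proof.* Let $\kappa$ denote the right side of (4.2). For any adapted decomposition put $\varphi_k=v_k+T_k^*w_k$. By Lemmas 2.2 and 3.1,
$$2(v,y)-D(y)=\sum_k\big(2\langle\varphi_k,E_{k-1}y\rangle-\langle\bar T_kE_{k-1}y,E_{k-1}y\rangle\big)\le\sum_kq_k(\varphi_k)\le\sum_kq_k^+(\varphi_k).$$
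Hence $\kappa\le K(v)$ in both versions.

Conversely, let $\kappa<\infty$. We construct a decomposition of cost at most $\kappa$. Put $M_k=L_{k-1}$ for the version with $q_k$, and $M_k=L_k$ for the version with $q_k^+$. In either case, the form $\langle\bar T_k\cdot,\cdot\rangle$ on $M_k$ is represented by a positive semidefinite operator $B_k$ on $M_k$.

By Lemma 2.2, the map $\Gamma y=(B_k^{1/2}E_{k-1}y)_{k\ge1}$ from $H$ to $\bigoplus_kM_k$ satisfies $\|\Gamma y\|^2=D(y)$. Lemma 2.1 provides $\xi_k\in M_k$ with
$$\sum_k\|\xi_k\|^2\le\kappa,\qquad (v,y)=\sum_k\langle\xi_k,B_k^{1/2}E_{k-1}y\rangle,\quad\forall y\in H. \tag{4.4}$$

By (2.1), $|\langle\xi_k,B_k^{1/2}y\rangle|\le\|\xi_k\|\,\|P_ky\|$ for $y\in M_k$. We apply Lemma 2.1 again, now to $P_k:M_k\to P_kL_k$. This yields $\varphi_k\in L_k$, with $\varphi_k\in V_k$ almost surely, such that
$$\langle\varphi_k,y\rangle=\langle\xi_k,B_k^{1/2}y\rangle,\qquad\forall y\in M_k. \tag{4.5}$$
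In particular,
$$\sup_{y\in M_k}\{2\langle\varphi_k,y\rangle-\langle\bar T_ky,y\rangle\}\le\|\xi_k\|^2. \tag{4.6}$$

Next define $w_k\in L_k$ by
$$\langle w_k,y\rangle=\sum_{i>k}\langle\varphi_i,E_{i-1,k}y\rangle,\qquad\forall y\in L_k .$$
By (4.5), the Cauchy–Schwarz inequality and Lemma 2.2, the series converges absolutely and is bounded by $(\sum_{i>k}\|\xi_i\|^2)^{1/2}\|y\|$. Thus $w_k$ is well defined and $\|w_k\|\to0$. Moreover, $w_0=v$ by (4.4).

Set $v_k=\varphi_k-T_k^*w_k$, which lies in $V_k$ almost surely. For $y\in L_{k-1}$,
$$\langle w_{k-1},y\rangle=\langle\varphi_k,y\rangle+\langle w_k,(I-T_k)y\rangle=\langle v_k+w_k,y\rangle .$$
So (3.1) holds. By (4.4) and (4.6), this decomposition has cost at most $\kappa$. This proves (4.2) and the attainment.

Finally, (4.2) gives
$$K=\sup_y\{2|y|-D(y)\}=\sup_{|y|=1}\frac1{D(y)}=\frac1{1-\sigma^2}.\qquad∎$$

For a trivial filtration and a finite schedule, (2.4) turns Theorem 4.1 into (2.2), which is the theorem of [9]. For exact solvers, (2.4) gives the following form.

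**Corollary 4.1.** *For every schedule of exact solvers, $\sigma^2=1-1/K$ with*
$$K=\sup_{|v|=1}\ \inf\ \sum_{k\ge1}\mathbb E\Big|P_k\sum_{i\ge k}\mathbb E_kv_i\Big|^2 ,$$
*the infimum being taken over the adapted decompositions of $v$.*

Now fix closed subspaces $H_1,\dots,H_J$ of $H$, with orthogonal projections $\Pi_i$. Below, $u_i$ always denotes an element of $H_i$. For a single exact correction on a subspace drawn with probabilities $\pi_i>0$, we have $w_1=0$, and $K(v)$ equals
$$K_\pi(v)=\inf_{\sum u_i=v}\ \sum_{i}\frac{|u_i|^2}{\pi_i}. \tag{4.7}$$
In this case (4.2) is the additive Schwarz lemma [16, Lemma 2.4].

For a Markov schedule, the Green function supplies a decomposition.

**Corollary 4.2.** *Let $X_1=o,X_2,\dots$ be a stopped Markov chain on $\{1,\dots,J\}$ with substochastic transition matrix $R$. Assume that $g=\sum_{k\ge0}R^k$ is finite and that $g(o,i)>0$ for all $i$. If $T_k=P_k=\Pi_{X_k}$ until the chain stops, then*
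$$\frac14\inf_{\sum u_i=v}\sum_i\frac{|u_i|^2}{g(o,i)}\ \le\ K(v)\ \le\ \inf_{\sum u_i=v}\sum_jg(o,j)\Big|\Pi_j\sum_i\frac{g(j,i)}{g(o,i)}u_i\Big|^2 .$$

*Proof.* Given $\sum u_i=v$, put $W(j)=\sum_ig(j,i)u_i/g(o,i)$. Then $W(o)=v$ and $W(j)=u_j/g(o,j)+\sum_lR(j,l)W(l)$. Hence
$$v_k=u_{X_k}/g(o,X_k),\qquad w_k=W(X_k)-v_k,$$
both set to zero after the chain stops, form an adapted decomposition. Since $v_k+P_kw_k=\Pi_{X_k}W(X_k)$, the upper bound follows.

For the lower bound, let $K(v)<\infty$ and take an optimal decomposition for $q_k^+$. Lemma 3.2 and the triangle inequality give $\sum_k\|v_k\|^2\le4K(v)$. Put $u_i=\sum_k\mathbb E[v_k\mathbf 1_{X_k=i}]$. Then $\sum_i u_i=v$, and the Cauchy–Schwarz inequality gives
$$|u_i|^2\le g(o,i)\sum_k\mathbb E\big[|v_k|^2\mathbf 1_{X_k=i}\big].$$
Divide by $g(o,i)$ and sum over $i$. ∎

For the order $1,\dots,J$ we have $g(j,i)=\mathbf 1_{i\ge j}$, and the upper bound is exactly (2.2). The lower bound is a dual form of Gao's inequality [5] for products of projections.

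We next consider lost corrections. Given a schedule, let $\varepsilon_k\in\{0,1\}$ indicate whether step $k$ is carried out. Let $\tilde{\mathcal F}_k$ be generated by $\mathcal F_k$ and $\varepsilon_1,\dots,\varepsilon_k$. We assume:

**(F1)** $\mathbb E[y\mid\tilde{\mathcal F}_{k-1}]=\mathbb E_{k-1}y$ for all $y\in L_k$.

**(F2)** $p_k:=\mathbb P(\varepsilon_k=1\mid\tilde{\mathcal F}_{k-1},\mathcal F_k)\ge p>0$.

Condition (F1) says that past losses carry no information about the next intended step. It is automatic for a deterministic schedule. No independence among the losses is required.

**Theorem 4.2.** *Let a schedule of exact solvers have rate at most $\sigma<1$, and assume (F1) and (F2). Then the rate $\tilde\sigma$ of the schedule $\varepsilon_kP_k$ satisfies*
$$\tilde\sigma^2\le1-\frac{p(1-\sigma^2)}{(1+(1-p)\sigma)^2}. \tag{4.8}$$
*For every $\sigma\in[0,1)$ and $p\in(0,1]$, the right side cannot be decreased, even for one Gauss–Seidel sweep with independent losses.*

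*Proof.* Let $|v|=1$. By Theorem 4.1 and Lemma 3.2, the original schedule has an adapted decomposition for which $z_k=P_kw_k$ and $\varphi_k=v_k+z_k$ satisfy
$$\sum_k\|\varphi_k\|^2\le\frac1{1-\sigma^2},\qquad\sum_k\|z_k\|^2\le\frac{\sigma^2}{1-\sigma^2}. \tag{4.9}$$
Set $\tilde v_k=\varepsilon_kv_k/p_k$ and keep $w_k$. By (F2) and then (F1),
$$\mathbb E[\tilde v_k+w_k\mid\tilde{\mathcal F}_{k-1}]=\mathbb E[v_k+w_k\mid\tilde{\mathcal F}_{k-1}]=w_{k-1}.$$
This is therefore an adapted decomposition for the new schedule. The cost of step $k$ is
$$\mathbb E\,\varepsilon_k\Big|\frac{v_k}{p_k}+z_k\Big|^2=\mathbb E\,\frac{|\varphi_k-(1-p_k)z_k|^2}{p_k}\le\frac1p\,\mathbb E\big(|\varphi_k|+(1-p)|z_k|\big)^2 .$$
By Minkowski's inequality and (4.9), the total cost is at most
$$\frac{(1+(1-p)\sigma)^2}{p(1-\sigma^2)}.$$
Theorem 4.1 now gives (4.8). Optimality is proved in Appendix A. ∎

## 5. Random walks and the Neumann problem

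In this section the solvers are exact. Let $\mathcal G$ be a connected graph on $\{1,\dots,J\}$, $J\ge2$, with maximal degree $\Delta$. We write $i\sim j$ for adjacent vertices. We assume that $\mathcal G$ is an *interaction graph*, that is, $H_i\perp H_j$ whenever $i\ne j$ and $i\not\sim j$. Coloring $\mathcal G$ with $\Delta+1$ colors shows that
$$\sum_i|\Pi_ix|^2\le(\Delta+1)|x|^2. \tag{5.1}$$

Consider an irreducible Markov chain on the vertices, with transition matrix $Q$ and stationary law $\pi$. Let $\tau_i\ge0$ be the number of transitions needed to reach $i$, and let $t(j,i)$ be its mean when the chain starts at $j$. Put
$$t_*=\max_{i,j}t(j,i),\qquad c_*=\max_{i\sim j}\big(t(i,j)+t(j,i)\big).$$

**Theorem 5.1.** *Let $n\ge2t_*$. Start the chain at any vertex $o$, and stop it with probability $1/n$ after each correction, so that $n$ corrections are made on average. Then, for all $v\in H$,*
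$$\frac{K_\pi(v)}{8n}\le K(v)\le16\,(\Delta c_*\pi_{\max})^2\,\frac{K_\pi(v)}n+16\,n\sum_j\pi_j|\Pi_jv|^2 .$$

*Proof.* We apply Corollary 4.2 with $R=(1-1/n)Q$. Let $F(j,i)$ be the mean of $(1-1/n)^{\tau_i}$ for the unstopped chain started at $j$. Then
$$g(j,i)=F(j,i)g(i,i),\qquad 1\ge F(j,i)\ge1-t(j,i)/n\ge\tfrac12 .$$
Since $\sum_j\pi_jg(j,i)=n\pi_i$, it follows that $g(o,i)\le g(i,i)\le2n\pi_i$. This proves the lower bound.

The strong Markov property gives $F(o,i)\ge F(o,j)F(j,i)$ and $F(o,j)\ge F(o,i)F(i,j)$. Hence the numbers
$$\alpha_{ji}=F(o,j)\frac{g(j,i)}{g(o,i)}=\frac{F(o,j)F(j,i)}{F(o,i)}$$
lie between $F(j,i)F(i,j)$ and $1$. In particular, $\alpha_{jj}=1$, and $0\le1-\alpha_{ji}\le c_*/n$ for $i\sim j$. For all other $i$ we have $\Pi_ju_i=0$. If $\sum u_i=v$, we obtain
$$\Big|\Pi_j\sum_i\frac{g(j,i)}{g(o,i)}u_i\Big|=\frac1{F(o,j)}\Big|\Pi_jv-\sum_{i\sim j}(1-\alpha_{ji})\Pi_ju_i\Big|\le2|\Pi_jv|+\frac{2c_*}n\sum_{i\sim j}|u_i| .$$
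Square this, multiply by $g(o,j)\le2n\pi_j$, and sum over $j$. The upper bound follows because
$$\sum_j\pi_j\Big(\sum_{i\sim j}|u_i|\Big)^2\le\Delta^2\pi_{\max}^2\sum_i\frac{|u_i|^2}{\pi_i}.\qquad∎$$

From now on the chain is the simple random walk on $\mathcal G$. Let $m$ be the sum of the degrees, so that $J\le m\le\Delta J$ and $1/m\le\pi_i\le\Delta/m$. We use two standard facts [10, Chapter 10]:
$$t(i,j)+t(j,i)\le m\operatorname{dist}(i,j),\qquad t_*\le2\max_i\sum_j\pi_jt(j,i). \tag{5.2}$$
In particular, $c_*\pi_{\max}\le\Delta$. For the unstopped walk with $X_1=o$, define
$$\mu_k=\max_o\ \sup_{|v|=1}\mathbb E|E_kv|^2,\qquad C_0=\sup_{|v|=1}\ \inf_{\sum u_i=v}\sum_i|u_i|^2 .$$

**Theorem 5.2.** *Assume that $C_0<\infty$ and that all $H_i$ are nonzero. Put $\Theta=mC_0+t_*$. Then, for all $k\ge1$,*
$$\mu_k\le\Big(2+\frac{t_*}m\Big)\exp\Big(-\frac k{10\Delta^2\Theta}\Big).$$
*If $m\ge12\Delta^2$, then also*
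$$\mu_k\ge\exp\Big(-\frac{108\Delta^2k}\Theta\Big).$$

*Proof.* See Appendix B. ∎

We apply these results to $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$, where $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded connected Lipschitz polyhedron. We use continuous piecewise linear elements on nested quasi-uniform meshes with geometrically decreasing sizes, the finest of size $h$. No boundary condition is imposed, so $\mathcal N$ consists of the constants.

The multigrid cycle of [9, Section 5] makes one exact correction along each nodal basis function of each level. By [9, Theorem 5.1], its error operator satisfies $|E|^2\le\delta<1$, with $\delta$ independent of $h$ and of the number of levels.

**Theorem 5.3.** *(i) Suppose that each correction of this cycle is carried out with conditional probability at least $p$, given the past. Then the cycle multiplies the mean square energy error by at most $1-p(1-\delta)/4$.*

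*(ii) Let the Gauss–Seidel relaxations on the finest mesh be ordered by a simple random walk along the mesh edges. There are constants $c,C>0$, independent of $h$, such that for all small $h$ and all $k\ge1$,*
$$\exp(-Ch^{d+2}k)\le\mu_k\le6\exp(-ch^{d+2}k).$$

*Proof.* Part (i) follows from Theorem 4.2.

In (ii), the mesh graph is an interaction graph with bounded $\Delta$, with $m\eqsim h^{-d}$, and with diameter $\lesssim h^{-1}$. By (5.2), $t_*\lesssim h^{-d-1}$.

Modulo constants, the decompositions of $v$ are $u_i=(v(x_i)-b)\phi_i$ with $b\in\mathbb R$, where $\phi_i$ is the basis function at the node $x_i$. Scaling gives $\sum_i|u_i|^2\eqsim h^{-2}\|v-b\|_{L^2(\Omega)}^2$. The Poincaré inequality, and a linear test function for the reverse bound, show that $C_0\eqsim h^{-2}$. The lower bound for $\mu_k$ now follows from Theorem 5.2.

For the upper bound, choose $n\eqsim h^{-d-1}$ with $n\ge2t_*$. We have $K_\pi(v)\le mC_0|v|^2$. Theorem 5.1 and (5.1) therefore give $K\le\bar K$ for every starting vertex, with $\bar K\eqsim h^{-1}$.

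Divide the walk into consecutive runs whose lengths are independent geometric variables of mean $n$, independent of the walk. Let $N_s$ be the total length of the first $s$ runs. Applying Theorem 4.1 to each run, conditionally on its past and its starting vertex, gives
$$\mathbb E|E_{N_s}v|^2\le(1-1/\bar K)^s|v|^2 .$$
Take $s=\lfloor k/(2n)\rfloor$. Markov's inequality gives $\mathbb P(N_s\le k)\ge1/2$. The error is nonincreasing and $N_s$ is independent of the walk, so
$$\mu_k\le2e^{-s/\bar K}\le2e\cdot e^{-k/(2n\bar K)}.$$
Since $n\bar K\eqsim h^{-d-2}$, the proof is complete. ∎

Thus the walk needs order $h^{-d-2}$ relaxations to reduce the error by a fixed factor. This is the same order as for cyclic sweeps, although the walk takes at least order $h^{-2}$ steps to mix.

## 6. Concluding remarks

The identity of Lee, Wu, Xu and Zikatanov remains exact for dependent random schedules that are nonexpansive in mean square, once partial sums are replaced by conditional expectations. For exact solvers it gives the optimal bound for lost corrections and estimates for Markov orderings that are free of the mixing time. Our results concern linear problems and do not include the nonsmooth setting of [12]. We do not know whether the prefactor $2+t_*/m$ in Theorem 5.2 can always be replaced by a constant, as it can for the Neumann problem.

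## Appendix A. Optimality of Theorem 4.2

Fix $\sigma\in[0,1)$ and $p\in(0,1]$, and put $b=\sigma/(1+\sigma)<1/2$. Divide the coordinates of $\mathbb R^{LM}$ into $L\ge3$ consecutive groups of size $M$. Let $A$ have unit diagonal, the entry $-b/M$ between any two coordinates in neighboring groups, and zeros elsewhere. We take $a(x,y)=x^TAy$ and consider one Gauss–Seidel sweep.

The strictly upper triangular part $U$ of $A$ has Euclidean norm at most $b$, so $A\ge(1-2b)I$. The decomposition into coordinates is unique. By the equality in Lemma 3.2, $K(v)=|v|^2+v^TU^TUv$. Hence
$$K\le1+\frac{b^2}{1-2b}=\frac1{1-\sigma^2},$$
and the sweep has rate at most $\sigma$.

Now carry out each correction independently with probability $p$, starting from the error $y=(1,\dots,1)^T$. Let $\bar\varepsilon_\ell$ be the fraction of corrections carried out in group $\ell$. Coordinates within a group are not coupled, so all of them have the same residual $r_\ell$ when they are visited. After its turn, group $\ell$ has mean $1-\bar\varepsilon_\ell r_\ell$. Therefore
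$$r_1=1-b,\qquad r_\ell=1-2b+b\bar\varepsilon_{\ell-1}r_{\ell-1}\quad(1<\ell<L),\qquad r_L=1-b+b\bar\varepsilon_{L-1}r_{L-1},$$
and $0\le r_\ell\le1$. Each correction carried out in group $\ell$ lowers the squared energy norm by $r_\ell^2$. Thus
$$\frac{D(y)}{|y|^2}=\frac{\sum_\ell\mathbb E\,\bar\varepsilon_\ell r_\ell^2}{L-2b(L-1)} .$$

Let $M\to\infty$. By the law of large numbers and bounded convergence, each $\bar\varepsilon_\ell$ may be replaced by $p$. The resulting recursion converges geometrically to $(1-2b)/(1-pb)$. Letting $L\to\infty$, we find that the quotient tends to
$$\frac{p(1-2b)}{(1-pb)^2}=\frac{p(1-\sigma^2)}{(1+(1-p)\sigma)^2}.$$
Since $\tilde\sigma^2\ge1-D(y)/|y|^2$, the bound (4.8) is best possible. ∎

## Appendix B. Proof of Theorem 5.2

Put $S(x)=\sum_i|\Pi_ix|^2$. Theorem 4.1, applied to (4.7) with uniform probabilities, gives $\inf_{|x|=1}S(x)=1/C_0$. By (5.1), $C_0\ge1/(2\Delta)$.

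**The upper bound.** We construct a Lyapunov function from hitting times. Define
$$\eta_i(i)=1,\qquad \eta_i(j)=t(j,i)+m+1\quad(j\ne i).$$
The first step equation for hitting times gives
$$(Q\eta_i)(j)=\eta_i(j)-1-mQ(j,i),\qquad j\ne i. \tag{B.1}$$
If $j\sim i$, then $Q(j,i)\ge1/\Delta$. Also $t(j,i)\le m-1$ by (5.2), so $\eta_i(j)\le2m$. Hence
$$(Q\eta_i)(j)\le2m,\qquad\Big(1+\frac1{2\Delta}\Big)(Q\eta_i)(j)\le\eta_i(j)-1\qquad(j\sim i). \tag{B.2}$$

Let $x'=x-\Pi_jx$. Then $\Pi_jx'=0$, and $\Pi_ix'=\Pi_ix$ if $i\ne j$ and $i\not\sim j$. For $i\sim j$,
$$|\Pi_ix'|^2\le\Big(1+\frac1{2\Delta}\Big)|\Pi_ix|^2+(1+2\Delta)|\Pi_jx|^2 .$$
Together with (B.1) and (B.2), this yields
$$\sum_i(Q\eta_i)(j)|\Pi_ix'|^2\le\sum_i(\eta_i(j)-1)|\Pi_ix|^2+6\Delta^2m|\Pi_jx|^2 .$$
Since $|x'|^2=|x|^2-|\Pi_jx|^2$, the function
$$\Psi(x,j)=6\Delta^2m|x|^2+\sum_i\eta_i(j)|\Pi_ix|^2$$
satisfies $\sum_lQ(j,l)\Psi(x',l)\le\Psi(x,j)-S(x)$.

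Using $m+1\le2m\le4\Delta mC_0$, we also have
$$\Psi(x,j)\le(6\Delta^2mC_0+t_*+m+1)S(x)\le10\Delta^2\Theta\,S(x).$$
It follows that
$$6\Delta^2m\,\mathbb E|E_kv|^2\le\mathbb E\,\Psi(E_kv,X_{k+1})\le\Big(1-\frac1{10\Delta^2\Theta}\Big)^k\Psi(v,o).$$
By (5.1), $\Psi(v,o)\le6\Delta^2m(2+t_*/m)|v|^2$. This proves the upper bound.

**The lower bound.** Assume that $m\ge12\Delta^2$. We first consider a slowly decaying error. Start the walk from $\pi$, let $|v|=1$, and put $f_k(j)=\mathbb E[E_kv\mid X_k=j]$. On $L^2(\pi;H)$, let $Z$ be the orthogonal projection $(Zf)(j)=(I-\Pi_j)f(j)$. By reversibility, $Q$ is self-adjoint on this space and
$$f_k=(ZQZ)^{k-1}f_1,\qquad f_1(j)=v-\Pi_jv .$$

Put $\lambda=\sum_j\pi_j|\Pi_jv|^2$. Then $\lambda\le\Delta S(v)/m\le1/6$ and $\|f_1\|_\pi^2=1-\lambda$. Since $I-Q$ annihilates constants and has norm at most $2$, we have $\langle(I-Q)f_1,f_1\rangle_\pi\le2\lambda$. We use Jensen's inequality twice, first for the conditional expectation and then for the spectral measure of $ZQZ$:
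$$\mathbb E|E_kv|^2\ge\|f_k\|_\pi^2\ge(1-\lambda)\Big(\frac{1-3\lambda}{1-\lambda}\Big)^{2k-2}\ge(1-3\lambda)^{2k}\ge e^{-12\lambda k}.$$
Letting $S(v)$ tend to $1/C_0$, we obtain
$$\mu_k\ge\exp\Big(-\frac{12\Delta k}{mC_0}\Big). \tag{B.3}$$
If $t_*<4m$, then $\Theta\le9\Delta mC_0$, and (B.3) proves the claim.

Suppose now that $t_*\ge4m$. By (5.2), some vertex $i$ has mean hitting time at least $t_*/2$ from $\pi$. Let $B$ consist of $i$ and its neighbors. From any vertex of $B$, the mean time to reach $i$ is at most $m$. So the mean time to reach $B$ from $\pi$ is at least $t_*/4$.

Let $Q_B$ be the restriction of $Q$ to the complement of $B$, and let $\rho$ be its spectral radius. Since $Q_B$ is self-adjoint with respect to $\pi$,
$$\frac{t_*}4\le\sum_{k\ge0}\langle Q_B^k\mathbf 1,\mathbf 1\rangle_\pi\le\frac1{1-\rho}.$$
A unit error in $H_i$ is unchanged as long as the walk avoids $B$. The largest row sum of $Q_B^{k-1}$ is at least $\rho^{k-1}$. Therefore
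$$\mu_k\ge\rho^{k-1}\ge(1-4/t_*)^k\ge e^{-8k/t_*}. \tag{B.4}$$
One of $mC_0$ and $t_*$ is at least $\Theta/2$, so (B.3) and (B.4) complete the proof. ∎
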